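# Model Collapse Despite Real Data: Reflow with Optimal Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing real data into each round of training is the standard defense against model collapse. Zhu et al. justify it for Reflow through a surrogate: a denoising autoencoder (DAE) is repeatedly retrained and applied to noisy copies of its own samples. They prove that a fixed fraction of real data keeps a *linear* DAE from collapsing. We show that this protection is lost in high dimension when the DAE is optimal. For any data distribution on $[-1,1]^d$ and any fixed real fraction, the trace of the denoiser's Jacobian on its own noisy samples is $O(\sqrt d)$ in the long-run average. The bound also holds for adaptively chosen extra data, and its leading constant is sharp. Keeping the trace of order $d$ requires exponentially many real samples per synthetic sample. For the Gaussian data model of Zhu et al., we find the exact exponent. Below it, the loop collapses permanently after $O(\log\log d)$ rounds. Above it, the loop survives for exponentially many rounds. Finally, we show that a fixed real fraction does suffice if real samples also enter the generation step.

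## 1. Introduction

A generative model that is retrained on its own outputs tends to lose diversity, a failure known as *model collapse* [2, 3]. Much of the theory of collapse concerns how much real data is needed to avoid it.

Existing guarantees are mainly of three kinds. The first treats parametric estimators and shows that retaining or accumulating real data stabilizes them [4–7]. The second treats general learners and diffusion models that approximately reproduce their training mixture [8–10]. The third, due to Zhu et al. [1], studies a DAE as a surrogate for Reflow. A linear DAE collapses under pure self-training, but its operator norm stays bounded below once real data are added.

The last setting has a distinctive feature. Real samples are used to *fit* the denoiser, but the next generation is obtained by denoising *synthetic* samples only [1, Appendix B.3]. Real data can therefore help only by changing what the denoiser does on synthetic inputs. A linear map must apply one matrix to both populations, whereas a nonlinear map need not. This leads to two questions:

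> *Do real data still prevent collapse when the denoiser is optimal?*
> *If not, how much real data would be needed?*

We answer both at the population level, with the same noise in training and generation. Our results concern this surrogate loop. We make no claim about ODE-based Reflow or about models that sample from pure noise.

**Contributions.**

- **A distribution-free collapse theorem.** In dimension $d$, the optimal denoiser retains only $O(\sqrt d)$ degrees of freedom under any fixed real fraction (Theorem 3.3). The result extends to accumulated data and to nearly optimal learners, and it is asymptotically sharp.
- **An exact threshold.** For Gaussian data, the collapse time jumps from doubly logarithmic to at least exponential at an explicit real-to-synthetic ratio $e^{\kappa_c d}$ (Theorem 4.1). Below this ratio, the operator norm that [1] bounds from below becomes exponentially small.
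- **A remedy.** Mixing real samples into the generator's inputs restores a guarantee for every data distribution with finite variance (Proposition 3.6).

## 2. Preliminaries

**Notation.** We rescale space so that the noise has unit variance, and write $\gamma$ for the standard Gaussian density on $\mathbb R^d$. All laws have finite second moments. For a law $\nu$, let $f_\nu=\nu*\gamma$ be the density of $Y=X+Z$, where $X\sim\nu$ and $Z\sim\gamma$ are independent. We use $\|\cdot\|$ for Euclidean and operator norms, and $\operatorname{Var}$ for the trace of the covariance.

### 2.1. Optimal Denoisers

The DAE loss $\mathbb E\|D(Y)-X\|^2$ is minimized over all maps by $D_\nu(y)=\mathbb E[X\mid Y=y]$. Its minimum is denoted $\operatorname{mmse}(\nu)$. We use the classical identities [13, 14]

$$D_\nu(y)=y+\nabla\log f_\nu(y),\qquad \nabla D_\nu(y)=\operatorname{Cov}(X\mid Y=y)\succeq0. \tag{1}$$

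The second gives

$$S_\nu(y):=\mathbb E[\|X\|^2\mid Y=y]=\|D_\nu(y)\|^2+\operatorname{tr}\nabla D_\nu(y). \tag{2}$$

### 2.2. Linear DAEs and Real Data

The best linear DAE for a law with second-moment matrix $C$ is $W=C(C+I)^{-1}$. Suppose a fraction $1-\lambda$ of the training data comes from $\mathcal N(0,sI)$. Then $C\succeq(1-\lambda)sI$, so

$$W\succeq\frac{(1-\lambda)s}{1+(1-\lambda)s}\,I \tag{3}$$

whatever the remaining data are. This is the population form of the mechanism in [1, Proposition 3.4]. In particular, $\operatorname{tr}W$ remains of order $d$ in every round.

## 3. Theoretical Analysis of Collapse with Real Data

### 3.1. Problem Setup: Optimal DAE Reflow

Let $p$ be the data law and $\lambda\in(0,1)$ the synthetic fraction. Set

$$N=\frac{1-\lambda}{\lambda},\qquad k=\log\frac1\lambda=\log(1+N).$$

Thus $N$ is the number of real samples per synthetic sample. The analysis in [1] has $N=1$.

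**Definition 3.1 (Real-data augmented Reflow for an optimal DAE).** Start from $\mu_1=p$. Round $j$ has two steps.

1. **Fit.** Form $q_j=\lambda\mu_j+(1-\lambda)p_j$ and set $D_j=D_{q_j}$.
2. **Generate.** Draw $X_j\sim\mu_j$ and an independent $Z_j\sim\gamma$. Put $Y_j=X_j+Z_j$ and $X_{j+1}=D_j(Y_j)$. Let $\mu_{j+1}$ be the law of $X_{j+1}$.

The standard choice is $p_j=p$. In Section 3.2, the extra data $p_j$ may be chosen freely, with knowledge of $\mu_1,\dots,\mu_j$. If all laws lie in an $r$-dimensional subspace, as in [1], then $D_j$ ignores the orthogonal coordinates and our results hold with $r$ in place of $d$.

We track

$$V_j=\mathbb E\|X_j\|^2,\qquad \tau_j=\mathbb E\operatorname{tr}\nabla D_j(Y_j),\qquad \Delta_j=\mathbb E\|X_{j+1}-X_j\|^2.$$

The quantity $\tau_j$ is the nonlinear counterpart of $\operatorname{tr}W$. By Stein's lemma [15] it equals $\mathbb E\langle Z_j,D_j(Y_j)\rangle$, the *degrees of freedom* of the denoiser. When $p_1=p$, we have $\tau_1=\Delta_1=\operatorname{mmse}(p)$.

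### 3.2. Model Collapse for Arbitrary Data

Without real data, the Pythagorean identity gives $V_{j+1}+\tau_j=V_j$, so each degree of freedom costs a unit of second moment per round. The next lemma limits how much of this loss any additional training data can replace.

**Lemma 3.2 (Effect of extra data in one round).** *For every choice of $p_j$,*

$$V_{j+1}+\tau_j\le V_j+2\sqrt{k(2V_j+d)}+4k, \tag{4}$$

$$V_{j+1}+\Delta_j\le V_j+\sqrt{8k(V_{j+1}+\tau_j)}. \tag{5}$$

The lemma does not assume that real and synthetic samples can be told apart.

**Theorem 3.3 (Collapse of optimal DAE Reflow).** *Fix $J\ge1$. Suppose that one of the following holds.*

*(a) The laws $p,p_1,\dots,p_J$ are supported in $\{\|x\|\le R\}$. In this case put $M=R^2$.*

*(b) For some $\theta>0$, each of them satisfies $\mathbb E e^{\theta\|X\|^2}\le A$. In this case put $M=\theta^{-1}\log(JA/\lambda)$.*

*Then*

$$\frac1J\sum_{j=1}^J\tau_j\le\frac{V_1}J+2\sqrt{k(2M+d)}+4k, \tag{6}$$

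$$\frac1J\sum_{j=1}^J\operatorname{mmse}(\mu_j)\le\frac1J\sum_{j=1}^J\Delta_j\le\frac{V_1}J+\sqrt{8kM}. \tag{7}$$

*Remark 3.4 (Why these bounds express collapse).* Take $R^2=O(d)$, a fixed $\lambda$, and $J\ge\sqrt d$. Both bounds are then $O(\sqrt d)$, even if $\operatorname{mmse}(p)$ is of order $d$. By (6), the average eigenvalue of the Jacobian is $O(d^{-1/2})$, in contrast with (3). By (7), a synthetic sample can be recovered from its noisy copy with vanishing error per coordinate. The synthetic law has thus lost its variation at the scale of the noise. The theorem does not say that widely separated clusters merge. Section 4 proves loss of the total variance for specific data.

Conversely, suppose $R^2\le Kd$ and the average of $\tau_j$ over $J\ge2K/\varepsilon$ rounds is at least $\varepsilon d$. Then (6) forces $\log(1+N)\ge c(\varepsilon,K)\,d$ with $c(\varepsilon,K)>0$. An exponential amount of real data is therefore necessary for every such distribution.

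**Corollary 3.5 (Accumulation and imperfect training).** *Assume (a).*

*(i) Suppose $q_j=(\mu_1+\dots+\mu_j)/j$, so that the real data and all past generations are kept. For $J\ge2$, (6) and (7) hold with $k=\log J$.*

*(ii) Suppose each round uses, in place of $D_j$, a map $\widehat D_j$ into the ball whose DAE loss on $q_j$ is at most $\operatorname{mmse}(q_j)+\varepsilon$. Then (6) holds for $\widehat\tau_j=\mathbb E\langle Z_j,\widehat D_j(Y_j)\rangle$, with $(2R+\sqrt d)\sqrt{\varepsilon/\lambda}$ added to its right side.*

For $R^2=O(d)$ and fixed $\lambda$, part (ii) shows that a learner can sustain order $d$ degrees of freedom only if its excess loss reaches order $d$. Avoiding collapse in this loop requires underfitting the training mixture.

### 3.3. Mitigating Collapse by Denoising Real Samples

The obstruction disappears when real data enter both steps of the round.

**Proposition 3.6.** *Let $p_j=p$, and modify step 2 by drawing $X_j$ from $q_j$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\operatorname{Cov}(p)$. Then, for every $j$,*

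$$\tau_j\ge(1-\lambda)\operatorname{mmse}(p),$$

*and the $i$-th largest eigenvalue of $\operatorname{Cov}(\mu_{j+1})$ is at least $(1-\lambda)^2s_i^2/(1+(1-\lambda)s_i)$.*

The proof is elementary. Together with Theorem 3.3, it shows that the same supply of real data can sustain order $d$ or only $O(\sqrt d)$ degrees of freedom, depending on where it is used.

## 4. Collapse and Its Threshold in Solvable Data Models

Throughout this section $p_j=p$. We address three questions analytically.

- **RQ1:** In the Gaussian model of [1], does the loop collapse to a point, and at what ratio $N$ does this stop?
- **RQ2:** Does the variance also vanish for non-Gaussian data?
- **RQ3:** Can the bound (6) be improved?

### 4.1. RQ1: The Exact Exponent for Gaussian Data

After rescaling and restricting to the data subspace, the model of [1] is $p=\mathcal N(0,sI_d)$, where $s=\sigma^{-2}$ and $\sigma$ is the original noise level. Put $\phi=s/(1+s)$, so that $D_p(y)=\phi y$. Define

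$$\kappa_c=\frac12\left(\log\frac{1+2s}{1+s}-\frac{s}{1+2s}\right),\qquad \kappa_\star=\frac12\bigl(\log(1+s)-\phi\bigr).$$

These satisfy $0<\kappa_c<\kappa_\star$.

**Theorem 4.1 (Sharp threshold).** *Fix $s,\kappa>0$. There are $c,C>0$, depending only on $s$ and $\kappa$, such that the following hold for all large $d$.*

*(i) If $\kappa<\kappa_c$ and $N\le e^{\kappa d}$, then for some $j_0\le\log_2\log_2d+C$,*

$$V_j+\tau_j\le C(4/5)^{j-j_0}+e^{-cd}\qquad\text{for all }j\ge j_0.$$

*(ii) If $\kappa>\kappa_c$ and $N\ge e^{\kappa d}$, then*

$$V_j\ge\Bigl(\frac{s^2}{1+2s}-o(1)\Bigr)d,\qquad \tau_j\ge(\phi-o(1))d\qquad\text{for all }j\le e^{cd}.$$

*(iii) If $\kappa>\kappa_\star$ and $N\ge e^{\kappa d}$, then $V_j\ge(\phi^2-o(1))d$ for all $j$.*

*The $o(1)$ terms vanish as $d\to\infty$, uniformly in $j$.*

Since $\nabla D_j\succeq0$, part (i) also bounds $\mathbb E\|\nabla D_j(Y_j)\|$. The operator-norm guarantee of [1] therefore fails for the optimal DAE at every fixed real fraction, once $d$ is large. For scale, $s=1$ gives $\kappa_c\approx0.036$, and $e^{\kappa_cd}$ is about $10^{48}$ at $d=3072$.

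The constant $\kappa_c$ has a simple meaning. If the real denoiser $y\mapsto\phi y$ were used forever, the noisy samples would converge to $\mathcal N(0,(1-\phi^2)^{-1}I)$. The Kullback–Leibler divergence of this law from noisy real data is $\kappa_cd$. Real data control the denoiser on typical such samples when $\log N$ exceeds this divergence.

Very little nonlinearity is involved. By symmetry, $D_j(y)=\alpha_j(\|y\|)\,y$ on the data subspace. This is the two-layer network of [1] with one scalar gain that depends on the norm of the hidden layer.

### 4.2. RQ2: Independent Coordinates

Let $\pi$ be a compactly supported law on $\mathbb R$ that is not a point mass, such as the law of a binary pixel. Let $\pi_1=\pi,\pi_2,\dots$ be its one-dimensional trajectory *without* real data, that is, with $q_j=\pi_j$. Write $\mathcal W_1$ for the 1-Wasserstein distance.

**Proposition 4.2.** *Let $p=\pi^{\otimes d}$. There are $\kappa_\pi,c>0$ such that, for large $d$ and $N\le e^{\kappa_\pi d}$,*

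$$\mathcal W_1(\mu_j,\pi_j^{\otimes d})\le e^{-cd}\qquad\text{for all }j\le cd/\log d.$$

*Moreover, $\lim_{j\to\infty}\lim_{d\to\infty}\operatorname{Var}(\mu_j)/d=0$.*

### 4.3. RQ3: Sharpness of the General Bound

**Proposition 4.3.** *Let $p=\mathcal N(0,sI_d)$ and $J=d\to\infty$. Apply Theorem 3.3(b) with $\theta=1/(4s)$ and $A=2^{d/2}$.*

*(i) If $\lambda$ is fixed and $s=d^{-1/2}$, then $\min_{j\le J}\tau_j\ge c(\lambda)\sqrt d$ with $c(\lambda)>0$, and the right side of (6) is $O(\sqrt d)$.*

*(ii) If $d^{-1/2}\ll s\ll1$, there is a choice $k=(1+o(1))ds^2/4$ for which both sides of (6) equal $(2+o(1))\sqrt{kd}$.*

**Takeaway.** The order $\sqrt d$ and the leading constant in (6) are optimal. For Gaussian and product data at a fixed noise level, a subexponential amount of real data does not preserve even a constant fraction of the variance.

## 5. Conclusion

In the DAE surrogate for Reflow, a fixed real fraction protects a linear denoiser because that denoiser cannot fit the training mixture. An optimal denoiser needs a real-to-synthetic ratio exponential in the dimension, and for Gaussian data we determined the exponent that separates rapid collapse from exponentially long survival. Denoising real samples during generation removes this dependence on dimension.

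Two questions remain open. For $\kappa_c<\kappa\le\kappa_\star$, we do not determine what happens after exponentially many rounds. Our proofs also use the equality of the training and generation noise levels, and we do not know the threshold when they differ.

## A. Related Work

### A.1. Real Data and Model Collapse

The closest work is [1], from which we take the loop and the Gaussian model. Its proposition concerns linear DAEs and is consistent with ours. We show that it does not extend to optimal ones.

Wang et al. [8] prove convergence for general learners under contamination. Khelifa et al. [9, 10] obtain geometric forgetting of errors and an explicit limiting law for diffusion models. In these works each generation approximates the whole training mixture, so real data pass into the output. Proposition 3.6 is the analogue for a DAE. The same distinction explains why Corollary 3.5(i) does not conflict with the accumulation guarantees of [5].

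Negative results with real data are known in other settings. Dohmatob et al. [11] prove a persistent excess error in regression. Barzilai and Shamir [6] construct families for which iterated maximum likelihood fails although the original data are kept. Marchi et al. [12] give a sufficient human-to-synthetic ratio for a different closed-loop model. Theorem 3.3 gives a necessary ratio that holds for all bounded data and all choices of extra data. We know of no earlier bound of this kind for retrained denoisers.

### A.2. Denoising and Mismatched Estimation

Shrinkage by the posterior mean is classical; see [17] for a recent treatment. Without real data or generation noise, our loop is Gaussian blurring mean shift [18]. Replacing the posterior mean by a posterior sample gives the Gibbs step of [19], which we use as an auxiliary variable.

Verdú [16] shows that the excess squared error caused by a wrong prior, integrated over all signal-to-noise ratios, is twice the relative entropy of the priors. Here that is at most $2k$. Such an identity gives no comparable bound at one prescribed noise level, which is what the loop requires. Lemma 3.2 obtains its bounds from the standard change-of-measure argument for transportation inequalities [20].

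The idea that a high-dimensional denoiser can read a scale from its input appears in work on denoising without noise conditioning [21]. In Theorem 4.1, the scale reveals whether the input is real or synthetic.

## B. Proofs

For $q=\lambda\mu+(1-\lambda)p$, let $w=f_\mu/(f_\mu+Nf_p)$ be the posterior probability that an input is synthetic. Bayes' rule gives

$$q(\cdot\mid y)=w(y)\,\mu(\cdot\mid y)+(1-w(y))\,p(\cdot\mid y),\qquad (1-w)f_\mu\le\min\{f_\mu,Nf_p\}. \tag{8}$$

Thus $D_q=wD_\mu+(1-w)D_p$, and likewise for $S_q$.

The posterior reweights the prior by a decreasing function of $\|y-x\|^2$. Hence $\int\|y-x\|^2q(dx\mid y)\le\int\|y-x\|^2q(dx)$. So $D_q$ grows at most linearly and $\nabla D_q$ at most quadratically, which justifies Stein's lemma.

### B.1. Proof of Lemma 3.2

Drop the index $j$ and write $V'=V_{j+1}$. Given $Y$, draw $\widetilde X\sim q(\cdot\mid Y)$ and set $\widetilde Z=Y-\widetilde X$. By (2),

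$$\widetilde V:=\mathbb E\|\widetilde X\|^2=V'+\tau.$$

The pair $(\widetilde X,\widetilde Z)$ has density $(f_\mu/f_q)(x+z)\le e^k$ with respect to $q\otimes\gamma$. In particular $\widetilde V<\infty$. For any $G$ of at most quadratic growth, Jensen's inequality gives

$$\mathbb E\,G(\widetilde X,\widetilde Z)\le k+\log\iint e^{G(x,z)}\gamma(z)\,dz\,q(dx). \tag{9}$$

For $t>0$, take

$$G(x,z)=\frac{t\|x\|^2}{2(1+t)}-\frac{t\|x+z\|^2}2.$$

The inner integral in (9) equals $(1+t)^{-d/2}$ for every $x$. Since $\mathbb E\|\widetilde X+\widetilde Z\|^2=\mathbb E\|Y\|^2=V+d$, we obtain

$$\frac{t\widetilde V}{2(1+t)}\le\frac{tV}2+\frac d2\bigl(t-\log(1+t)\bigr)+k.$$

Using $t-\log(1+t)\le t^2/2$ and rearranging,

$$\widetilde V\le V+t\Bigl(V+\frac d2\Bigr)+\frac{2k}t+\frac{dt^2}2+2k.$$

Choose $t^2=2k/(V+d/2)$. Then $dt^2/2\le2k$, and (4) follows.

For (5), Stein's lemma gives

$$\mathbb E\langle X,D_q(Y)\rangle=\mathbb E\langle Y,\widetilde X\rangle-\tau=V'+\mathbb E\langle\widetilde X,\widetilde Z\rangle.$$

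Hence $\Delta=V-V'-2\mathbb E\langle\widetilde X,\widetilde Z\rangle$. Apply (9) to $G=-t\langle x,z\rangle-t^2\|x\|^2/2$, whose inner integral is $1$. This yields $-\mathbb E\langle\widetilde X,\widetilde Z\rangle\le k/t+t\widetilde V/2$. The infimum over $t>0$ is $(2k\widetilde V)^{1/2}$, which proves (5). ∎

### B.2. Proofs of Theorem 3.3 and Corollary 3.5

We first show that $V_j\le M$ and $\widetilde V_j=V_{j+1}+\tau_j\le M$ for $j\le J$. In case (a), all posterior samples and posterior means lie in the ball.

In case (b), integrating (8) against $f_{\mu_j}$ shows that the law of $\widetilde X_j$ is at most $\mu_j+Np_j$ as a measure. Since $X_{j+1}=\mathbb E[\widetilde X_j\mid Y_j]$,

$$\mathbb Ee^{\theta\|X_{j+1}\|^2}\le\mathbb Ee^{\theta\|\widetilde X_j\|^2}\le\mathbb Ee^{\theta\|X_j\|^2}+NA.$$

By induction these expectations are at most $(1+jN)A\le JA/\lambda$. Jensen's inequality gives the claimed moment bounds.

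Now sum (4) and (5) over $j\le J$ and use $V_{J+1}\ge0$. Finally, $\operatorname{mmse}(\mu_j)\le\Delta_j$ because $D_j(Y_j)$ is an estimator of $X_j$. This proves the theorem.

For Corollary 3.5(i), take $\lambda=1/J$. Then $p_j=(q_j-\lambda\mu_j)/(1-\lambda)$ is a probability law on the ball for each $j\le J$, so the theorem applies.

For (ii), the excess loss equals $\int\|\widehat D_j-D_{q_j}\|^2f_{q_j}$. Since $f_{\mu_j}\le f_{q_j}/\lambda$,

$$\mathbb E\|\widehat D_j(Y_j)-D_{q_j}(Y_j)\|^2\le\varepsilon/\lambda.$$

By Cauchy–Schwarz, replacing $D_{q_j}$ with $\widehat D_j$ changes the output's second moment by at most $2R\sqrt{\varepsilon/\lambda}$ and the degrees of freedom by at most $\sqrt{d\varepsilon/\lambda}$. The proof of (4) applies to any current law $\mu_j$. Add these two errors to (4) and sum. ∎

### B.3. Proof of Proposition 3.6

Now $Y_j\sim f_{q_j}$, so (1) gives $\tau_j=\operatorname{mmse}(q_j)$. The loss of any denoiser on $q_j$ is at least $1-\lambda$ times its loss on $p$. This proves the first claim.

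Let $C=\operatorname{Cov}(q_j)\succeq(1-\lambda)\operatorname{Cov}(p)$. The best affine predictor of $X_j$ from $Y_j$ has covariance $C^2(C+I)^{-1}$. It is the orthogonal projection of $D_j(Y_j)$ onto affine functions of $Y_j$, so $\operatorname{Cov}(\mu_{j+1})\succeq C^2(C+I)^{-1}$. Ordered eigenvalues respect $\succeq$, and $x\mapsto x^2/(1+x)$ is increasing on $[0,\infty)$. The second claim follows. ∎

### B.4. Proof of Theorem 4.1

Every $\mu_j$ and $q_j$ is invariant under orthogonal transformations. For such a law $\nu$, we have $D_\nu(y)=g_\nu(\|y\|)\,y/\|y\|$. Its Jacobian has one eigenvalue $g_\nu'$ and $d-1$ eigenvalues $g_\nu/\|y\|$. By (1), $g_\nu$ is nonnegative and nondecreasing, and

$$\operatorname{tr}\nabla D_\nu(y)\ge(d-1)\frac{\|D_\nu(y)\|}{\|y\|}. \tag{10}$$

Define

$$I(u)=\frac12\left(\frac u{1+s}-1-\log\frac u{1+s}\right),\qquad u_\infty=\frac1{1-\phi^2}=\frac{(1+s)^2}{1+2s}.$$

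The function $I$ is strictly decreasing on $(0,1+s]$, with $I(u_\infty)=\kappa_c$ and $I(1)=\kappa_\star$. Chernoff's bound gives

$$\int_{\|y\|^2\le ud}f_p\le e^{-dI(u)}\qquad(0<u\le1+s). \tag{11}$$

**Part (i).** Choose $\bar u\in(u_\infty,1+s)$ with $I(\bar u)>\kappa$. Then choose $\theta\in(0,1/(4s))$ so small that, with $t=\theta/(1+2\theta)$,

$$\kappa+\theta\bar u<I(\bar u),\qquad \tfrac12\log(1+2\theta)<(t-\theta\phi^2)\bar u. \tag{12}$$

The second condition can be met because its two sides are $\theta+O(\theta^2)$ and $\theta(1-\phi^2)\bar u+O(\theta^2)$.

Put $m_j=\mathbb Ee^{\theta\|X_j\|^2}\ge1$, so that $m_1\le2^{d/2}$. In round $j$, write $g=\|D_{\mu_j}(y)\|$. Convexity and (8) give

$$e^{\theta\|D_j(y)\|^2}\le e^{\theta g^2}+(1-w(y))\,e^{\theta\phi^2\|y\|^2}. \tag{13}$$

*Step 1: the real term.* On $\{\|y\|^2\le\bar ud\}$, use (8) and (11). On the complement, use

$$e^{\theta\phi^2\|y\|^2}\le e^{t\|y\|^2-(t-\theta\phi^2)\bar ud},\qquad \mathbb Ee^{t\|Y_j\|^2}=(1+2\theta)^{d/2}m_j.$$

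By (12), there is $c_0\in(0,1/2]$ such that

$$\begin{aligned}\mathbb E\bigl[(1-w(Y_j))e^{\theta\phi^2\|Y_j\|^2}\bigr]&\le e^{d(\kappa+\theta\bar u-I(\bar u))}+(1+2\theta)^{d/2}e^{-(t-\theta\phi^2)\bar ud}m_j\\&\le2e^{-c_0d}m_j.\end{aligned} \tag{14}$$

*Step 2: the synthetic term.* Let $\Omega=\{y:\|y-D_{\mu_j}(y)\|>2\sqrt d\}$. The pair $(D_{\mu_j}(Y_j),\,Y_j-D_{\mu_j}(Y_j))$ is the conditional mean of $(X_j,Z_j)$ given $Y_j$. Jensen's inequality for the convex function $e^{\theta\|x\|^2+\|z\|^2/4}$ gives

$$\mathbb E[e^{\theta g^2}\mathbf 1_\Omega]\le e^{-d}\,\mathbb Ee^{\theta\|X_j\|^2+\|Z_j\|^2/4}=e^{-d}2^{d/2}m_j\le e^{-c_0d}m_j. \tag{15}$$

Outside $\Omega$ we have $\|y\|\le g+2\sqrt d$. For $d\ge4$, (2) and (10) then imply

$$S_{\mu_j}(y)\ge g^2+\frac{(d-1)g}{g+2\sqrt d}\ge g^2+\frac{\sqrt d}4\min\{g,\sqrt d\}.$$

Let $H(y)=\mathbb E[e^{\theta\|X_j\|^2}\mid Y_j=y]$, so that $H\ge1$ and $\mathbb EH(Y_j)=m_j$. By Jensen's inequality,

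$$H(y)\ge\exp\Bigl(\theta g^2+\frac{\theta\sqrt d}4\min\{g,\sqrt d\}\Bigr)\qquad(y\notin\Omega). \tag{16}$$

*Step 3: reaching a bounded second moment.* Fix $L\in[0,d]$. Outside $\Omega$, either $g^2\le L$, or (16) gives $e^{\theta g^2}\le e^{-\theta\sqrt{Ld}/4}H$. Combining this with (13)–(15),

$$m_{j+1}\le e^{\theta L}+e^{-\theta\sqrt{Ld}/4}m_j+3e^{-c_0d}m_j.$$

In terms of $b_j=\theta^{-1}\log m_j$ and $C_0=\theta^{-1}\log5$, this implies

$$b_{j+1}\le\max\Bigl\{L,\ b_j-\frac{\sqrt{Ld}}4,\ b_j-\frac{c_0d}\theta\Bigr\}+C_0. \tag{17}$$

Let $\eta=\min\{c_0/\theta,1/64\}$ and first take $L=\eta d/2$. For large $d$, each round either brings $b_j$ below $\eta d$ or lowers it by a fixed multiple of $d$. Since $b_1=O(d)$, we have $b_j\le\eta d$ after $O(1)$ rounds.

From then on take $L=16b_j^2/d$. The last two entries of the maximum in (17) are nonpositive, so

$$b_{j+1}\le16b_j^2/d+C_0\le\eta d.$$

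Thus $x_j=32b_j/d\le1/2$ satisfies $x_{j+1}\le\max\{x_j^2,64C_0/d\}$. After $\lceil\log_2\log_2d\rceil$ further rounds, $x_j=O(1/d)$, and this bound persists. Hence $m_j\le C$ for all $j\ge j_0$, where $j_0\le\log_2\log_2d+C$.

*Step 4: geometric decay.* For large $d$, we claim that outside $\Omega$,

$$H-1\ge\tfrac54\bigl(e^{\theta g^2}-1\bigr).$$

If $g\le\sqrt d$, then (16) gives $H\ge e^{5\theta g^2/4}$, and the claim follows from convexity of the exponential. If $g>\sqrt d$, then $H\ge e^{\theta d/4}e^{\theta g^2}\ge\frac54e^{\theta g^2}$.

With (13)–(15), the claim gives

$$m_{j+1}-1\le\tfrac45(m_j-1)+3e^{-c_0d}m_j.$$

Since $m_j\le C$ for $j\ge j_0$, we obtain, after enlarging $C$,

$$\theta V_j\le m_j-1\le C(4/5)^{j-j_0}+Ce^{-c_0d}.$$

Finally, $S_p(y)=\phi^2\|y\|^2+\phi d\le(\theta^{-1}+d)e^{\theta\phi^2\|y\|^2}$. By (2), (8) and (14),

$$\tau_j\le\mathbb ES_{q_j}(Y_j)\le V_j+2(\theta^{-1}+d)e^{-c_0d}m_j.$$

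This proves (i) with any $c<c_0$.

**Part (ii).** Define $u_1=1+s$ and $u_{j+1}=1+\phi^2u_j$, so that $u_j\downarrow u_\infty$. Let $\bar f_j$ be the density of $\mathcal N(0,u_jI)$. This would be the density of $Y_j$ if every round used the denoiser $\phi y$.

Put $\eta=\min\{\kappa-\kappa_c,1/2\}$ and

$$E_j=\{y:(1-\eta)u_jd\le\|y\|^2\le2u_jd\}.$$

The complement of $E_j$ has exponentially small $\bar f_j$-mass, uniformly in $j$. With $x=u_j/(1+s)\le1$, we have on $E_j$

$$\log\frac{\bar f_j(y)}{f_p(y)}=-\frac d2\log x-\frac{(1-x)\|y\|^2}{2u_j}\le d\Bigl(I(u_j)+\frac\eta2\Bigr)\le d\Bigl(\kappa-\frac\eta2\Bigr).$$

Since $w\le f_{\mu_j}/(Nf_p)$, it follows that $\bar f_jw\le e^{-\eta d/2}f_{\mu_j}$ on $E_j$. By (1) and (8),

$$D_j(y)-\phi y=w(y)\Bigl(\nabla\log f_{\mu_j}(y)+\frac y{1+s}\Bigr).$$

Also $\int\|\nabla f_{\mu_j}\|\le\mathbb E\|Z\|\le\sqrt d$, and $\|y\|/(1+s)\le\sqrt{2d}$ on $E_j$. Therefore

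$$\int_{E_j}\|D_j(y)-\phi y\|\,\bar f_j(y)\,dy\le3\sqrt d\,e^{-\eta d/2}. \tag{18}$$

This bound does not depend on $\mu_j$, so errors will add rather than compound. The total variation distance between $\mathcal N(a,I)$ and $\mathcal N(b,I)$ is at most $\min\{1,\|a-b\|\}$. Apply the Markov kernel $y\mapsto\mathcal N(D_j(y),I)$ to both $f_{\mu_j}$ and $\bar f_j$, and use (18). For some $c>0$ and all large $d$,

$$\operatorname{TV}(f_{\mu_{j+1}},\bar f_{j+1})\le\operatorname{TV}(f_{\mu_j},\bar f_j)+e^{-2cd}.$$

The distance is zero at $j=1$, so it is at most $e^{-cd}$ for $j\le e^{cd}$.

For these $j$, concentration of the Gaussian norm gives $V_j+d=\mathbb E\|Y_j\|^2\ge(u_\infty-o(1))d$. This is the first claim, since $u_\infty-1=s^2/(1+2s)$. By (18), Markov's inequality and the total variation bound, with probability $1-o(1)$ we have $\|Y_j\|^2\ge d/2$ and $\|D_j(Y_j)-\phi Y_j\|\le1$. The second claim follows from (10).

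**Part (iii).** Fix a radius $\rho>0$ and put

$$a=\mathbb P(\|Z\|\ge\rho),\qquad B=Na\,(1+s)^{-d/2}e^{\phi\rho^2/2}.$$

The ratio $\ell=f_{\mu_j}/\gamma$ is nondecreasing in $\|y\|$, because $\nabla\log\ell=D_{\mu_j}$. Since $\int\ell\gamma=1$, it follows that $\mathbb P(\|Y_j\|\ge\rho)\ge a$, and that $\ell\le1/a$ on the sphere of radius $\rho$.

On that sphere, $Nf_p/\gamma=B/a$, so $1-w\ge B/(1+B)$. Both $D_{\mu_j}(y)$ and $D_p(y)$ are nonnegative multiples of $y$, and $\|D_j(y)\|$ is nondecreasing in $\|y\|$. Hence, for every $j$,

$$\|D_j(y)\|\ge\frac{B}{1+B}\,\phi\rho\qquad(\|y\|\ge\rho). \tag{19}$$

Take $\rho^2=d-d^{3/4}$. Then $a\to1$ and $\log B\ge(\kappa-\kappa_\star-o(1))d$. So $V_{j+1}\ge(\phi^2-o(1))d$. Also $V_1=sd\ge\phi^2d$. ∎

### B.5. Proof of Proposition 4.2

Let $\pi$ be supported in $[-h,h]$ with $h\ge1$, and put $R=h\sqrt d$. For a law $\nu$, let $\mathcal T\nu$ be the image of $f_\nu$ under $D_\nu$. This is one round without real data. Posteriors of product laws factorize, so $\nu_j=\pi_j^{\otimes d}$ satisfies $\nu_{j+1}=\mathcal T\nu_j$.

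*Stability of one round.* Let $\mu,\nu$ be supported in the ball of radius $R$, and put $\delta=\mathcal W_1(\mu,\nu)$. We have $\|\gamma(\cdot-x)-\gamma(\cdot-x')\|_{L^1}\le\|x-x'\|$ and $f_\mu D_\mu=\int x\gamma(\cdot-x)\,\mu(dx)$. Hence

$$\|f_\mu-f_\nu\|_{L^1}\le\delta,\qquad \|f_\mu D_\mu-f_\nu D_\nu\|_{L^1}\le(1+R)\delta.$$

Since $\|D_\mu\|\le R$, these give $\int f_\nu\|D_\mu-D_\nu\|\le(1+2R)\delta$. The images of $f_\mu$ and $f_\nu$ under $D_\mu$ are within $R\delta$ in $\mathcal W_1$. Therefore

$$\mathcal W_1(\mathcal T\mu,\mathcal T\nu)\le(1+3R)\delta. \tag{20}$$

*The one-dimensional trajectory.* The laws on $[-h,h]$ form a $\mathcal W_1$-compact set. On it, $\operatorname{mmse}(\nu)=\operatorname{Var}(\nu)-\operatorname{Var}(\mathcal T\nu)$ is continuous by (20). It vanishes only at point masses, because each posterior is equivalent to the prior. So it has a positive minimum on each nonempty set $\{\operatorname{Var}\ge\varepsilon\}$. It follows that $\operatorname{Var}(\pi_j)\downarrow0$ and $\operatorname{Var}(\pi_2)<\operatorname{Var}(\pi)$.

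The compact set $\{\nu:\operatorname{Var}(\nu)\le\operatorname{Var}(\pi_2)\}$ contains $\pi_j$ for all $j\ge2$, and $f_\nu\ne f_\pi$ on it. The continuous function $\nu\mapsto\int\sqrt{f_\nu f_\pi}$ therefore has a maximum $\beta<1$ there. Set $\kappa_\pi=\log(1/\beta)$.

*Adding real data.* Let $\delta_j=\mathcal W_1(\mu_j,\nu_j)$. Since $q_1=p$, we have $\delta_1=\delta_2=0$. For $j\ge2$, (8) gives

$$\mathcal W_1(\mu_{j+1},\mathcal T\mu_j)\le2R\int\min\{f_{\mu_j},Nf_p\}\le2R\Bigl(\delta_j+\sqrt N\int\sqrt{f_{\nu_j}f_p}\Bigr)\le2R(\delta_j+\beta^{d/2}).$$

Together with (20), this yields $\delta_{j+1}\le6R\delta_j+2R\beta^{d/2}$. Hence $\delta_j\le(8R)^j\beta^{d/2}$, which proves the first claim. The second follows from $|\operatorname{Var}(\mu_j)-d\operatorname{Var}(\pi_j)|\le4R\delta_j$. ∎

### B.6. Proof of Proposition 4.3

The derivation of (19) is valid for all $s$, $N$ and $\rho$. By Hölder's inequality and the bound $V_j\le M$ from Section B.2,

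$$\mathbb E\frac{\mathbf 1\{\|Y_j\|\ge\rho\}}{\|Y_j\|}\ge\frac{\mathbb P(\|Y_j\|\ge\rho)^{3/2}}{(\mathbb E\|Y_j\|^2)^{1/2}}\ge\frac{a^{3/2}}{\sqrt{M+d}}\qquad(j\le J).$$

Combining this with (10) and (19),

$$\tau_j\ge(d-1)\,\phi\,\frac{B}{1+B}\,\frac{\rho\,a^{3/2}}{\sqrt{M+d}}. \tag{21}$$

Here $M=2sd\log2+4s(k+\log d)$, which is $o(d)$ in both cases below. Also $\kappa_\star=(1+o(1))s^2/4$ as $s\to0$.

For (i), take $\rho^2=d$. Then $a\to1/2$ and $B=Nae^{-d\kappa_\star}\to Ne^{-1/4}/2$. So (21) is at least $c(\lambda)\sqrt d$. The right side of (6) is $O(\sqrt d)$ because $k$ is fixed.

For (ii), put $b=s\sqrt d\to\infty$, and choose

$$\rho^2=d-\sqrt{bd},\qquad \log N=d\kappa_\star+b^{3/2}.$$

Then $k=(1+o(1))b^2/4$ and $\rho^2=(1-o(1))d$. Chebyshev's inequality gives $a\to1$, and $\log B\ge b^{3/2}/2+\log a\to\infty$. So (21) gives

$$\tau_j\ge(1-o(1))\,ds=(2-o(1))\sqrt{kd}.$$

On the right side of (6), $V_1/J=s$ and $4k$ are both $o(ds)$, while $M=o(d)$. That side is therefore $(2+o(1))\sqrt{kd}$ as well. ∎
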